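## Letter

Claude

*Autonomous unpublished manuscript*

# From Asymptotic to Fixed-Time Distributed Nash Equilibrium Seeking by Local Clocks

Dear Editor,

This letter gives conditions under which fixed-time convergence can be added to a time-invariant distributed algorithm without redesigning it. Each player only multiplies its own right-hand side by a positive scalar, called its clock. If the algorithm is globally Lipschitz and globally exponentially convergent, an explicit memoryless clock with one small parameter suffices. On a strongly connected digraph, one extra scalar state per player removes that parameter. One scalar also suffices for a locally Lipschitz algorithm that is only globally asymptotically stable, provided that trajectories starting near the equilibrium have small length. Even a centralized continuous rescaling needs this proviso. All the resulting systems are continuous and time-invariant. Two lower bounds and an application to Nash equilibrium (NE) seeking complete the letter.

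Consensus-based NE seeking began with asymptotic algorithms [1], [2], and faster versions have been designed one at a time. Finite-time laws were given in [3]. The model-free scheme of [4] has a semiglobal practical fixed-time guarantee, and the prescribed-time scheme of [5] uses unbounded gains. Sun *et al*. [6], the starting point of this letter, made the algorithm of [1] exactly fixed-time stable on undirected graphs. Their design uses a seven-term discontinuous estimator, a tailored Lyapunov function, and eight inequalities on the gains. This raises the question of whether such a redesign is needed for each new algorithm.

Without a network, it is not. Ozaslan and Jovanović [7] obtain fixed-time stability from exponential stability by rescaling the vector field, and Garg [8] treats asymptotically stable systems by scaling. These results rescale the system as a whole, by a factor that no single player can evaluate. If the players use different factors, the trajectories change and stability can be lost.

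This letter makes three contributions. First, Theorems 1 and 2 convert every globally Lipschitz, globally exponentially convergent algorithm. Theorem 1 adds no state or message but needs a known robustness margin. Theorem 2 adds one scalar per player and has no parameter. Second, Theorem 3 and Corollary 1 treat locally Lipschitz, globally asymptotically stable algorithms on strongly connected digraphs. Whenever a central clock gives fixed-time stability with a continuous vector field, so do local clocks with one scalar state each. Third, Theorem 4 shows that this scalar cannot be replaced by a function of the norm of the player's own right-hand side. Theorem 5 shows that the logarithmic dependence on the number of players in Theorem 1 is optimal for memoryless gradient play under a common local speed bound.

Three known ideas are used besides rescaling. Theorem 1 is in the spirit of the observation of Bhat and Bernstein [9] that exponents close to one preserve the stability of a linear design. Increasing adaptive gains appear in NE seeking in [10], and maximum tracking with a leak appears in [11].

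**Preliminaries:** Consider $N\ge2$ players on a digraph $\mathcal G$, and let $\mathcal N_i$ be the set of in-neighbors of player $i$. The state $z_i\in\mathbb R^{n_i}$ collects the action, estimates, and other variables of player $i$. The given algorithm is

$$\dot z_i=f_i(z),\qquad i=1,\dots,N \tag{1}$$

where player $i$ can evaluate $f_i$ from its own and its neighbors' data and can assign $\dot z_i$ freely. Let $\varphi(t,z)$ be the flow of (1), and let $Z^*=\{z:f(z)=0\}$. Norms are Euclidean, and $a_+=\max\{a,0\}$.

A modification of (1) *settles by time $T$* if every maximal solution exists on $[0,\infty)$ and $z(t)$ is a constant point of $Z^*$ for $t\ge T$. It is *fixed-time stable* if, in addition, its equilibria are Lyapunov stable. Uniqueness of solutions is not assumed.

Assumption 1: $\mathcal G$ is strongly connected, with diameter $D$.

Assumption 2: $f$ is globally $L$-Lipschitz, and $\|f(\varphi(t,z))\|\le Ce^{-\lambda t}\|f(z)\|$ for all $z$ and $t\ge0$, where $C\ge1$ and $\lambda>0$.

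Assumption 3: $\mathcal F$ is a family of algorithms (1), each with its own equilibrium $z^*$. The following hold with bounds common to the family.

(a) $\|z^*\|\le R-1$, and $f$ is Lipschitz on every ball.

(b) $\|\varphi(t,z)-z^*\|\le\beta(\|z-z^*\|,t)$ for a class-$\mathcal{KL}$ function $\beta$.

(c) The length $\int_0^\infty\|f(\varphi(t,z))\|dt$ tends to zero as $\|z-z^*\|\to0$.

Remark 1: Assumption 2 holds if $f$ is globally Lipschitz and $Z^*$ is nonempty and globally exponentially stable. Indeed, suppose the distance to $Z^*$ is halved in time $t_0$. Then

$$\tfrac12\operatorname{dist}(z,Z^*)\le\|\varphi(t_0,z)-z\|\le t_0e^{Lt_0}\|f(z)\| \tag{2}$$

while $\|f(z)\|\le L\operatorname{dist}(z,Z^*)$. In Assumption 3, the family represents the games that may occur, so that a design for $\mathcal F$ cannot use $z^*$. A single locally Lipschitz, globally asymptotically stable algorithm satisfies (a) and (b). Local exponential stability is sufficient for (c).

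Lemma 1: Under Assumption 2, there are $\delta\in(0,1]$ and $h>0$, depending only on $L,C,\lambda$, such that every $C^1$ curve with $\|z'-f(z)\|\le\delta\|f(z)\|$ on $[0,h]$ satisfies

$$\|f(z(h))\|\le e^{-1}\|f(z(0))\|. \tag{3}$$

Proof: Let $F=\|f(z(0))\|$. Since $\|z'\|\le2\|f(z)\|$, one has $\|f(z(\tau))\|\le e^{2L\tau}F$. Gronwall's inequality gives $\|z(h)-\varphi(h,z(0))\|\le\delta e^{2Lh}F/L$. Hence $\|f(z(h))\|\le(Ce^{-\lambda h}+\delta e^{2Lh})F$. Take $h=\lambda^{-1}\ln(2eC)$ and $\delta=\frac12e^{-2Lh-1}$. ∎

Any pair $(\delta,h)$ with the property in Lemma 1 is called a *margin* of $f$. Fix one, and put $\Gamma=e^{2Lh}$.

Lemma 2: Let Assumption 2 hold, and let $\eta,\epsilon>0$. Suppose that a $C^1$ curve avoids $Z^*$ on $[t_0,t_1)$ and that, for a continuous $\rho(t)$,

$$\|\dot z-\rho f(z)\|\le\delta\rho\|f(z)\|,\qquad \rho\ge\eta\,(1+\epsilon^2\ln^2\|f(z)\|). \tag{4}$$

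Then $t_1-t_0\le\frac h\eta(1+\frac\pi\epsilon)$, and on this interval

$$\|f(z(t))\|\le\Gamma\|f(z(t_0))\|,\qquad\|z(t)-z(t_0)\|\le4h\Gamma\|f(z(t_0))\|. \tag{5}$$

Proof: In the time $\tau=\int_{t_0}^t\rho$, inequality (3) applies on every subinterval of length $h$. Thus $\|f\|\le\Gamma e^{-\lfloor\tau/h\rfloor}\|f(z(t_0))\|$. Together with $\|z'\|\le2\|f\|$, this gives (5).

Let $u(\tau)=\ln\|f\|$ and $\psi(u)=1/(1+\epsilon^2u^2)$. For fixed $\tau\in[0,h)$, the numbers $u(\tau+lh)$, $l=0,1,\dots$, are at least one apart. Take finitely many of them and remove one at which $\psi$ is largest. Since $\psi$ is unimodal, its value at each remaining point is at most its integral over the adjacent gap on the side of the removed point. Therefore

$$\sum_l\psi(u(\tau+lh))\le1+\int_{\mathbb R}\psi=1+\frac\pi\epsilon .$$

Integrate over $\tau\in[0,h)$ and use $t_1-t_0\le\eta^{-1}\int\psi(u(\tau))d\tau$. ∎

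**Main results:** The first conversion is memoryless:

$$\dot z_i=\eta\,\big(1+\epsilon^2\ln^2\|f_i(z)\|\big)f_i(z). \tag{6}$$

Here and below, $\ln^2\|g\|\,g$ is extended continuously by zero at $g=0$.

Remark 2: The clocks in (6) can differ by arbitrarily large factors. However, a clock is far from the central clock $\eta(1+\epsilon^2\ln^2\|f\|)$ only if its player carries a negligible part of $f$. The next lemma makes this precise.

Lemma 3: Let $\Lambda=2+\frac12\ln N$, $g=\operatorname{col}(g_1,\dots,g_N)\ne0$, and $u=\ln\|g\|$. Then

$$\big\|\operatorname{col}(\ln^2\|g_i\|\,g_i)-u^2g\big\|\le(\Lambda^2+2\Lambda|u|)\|g\|.$$

Proof: Choose the index $i$ with probability $\|g_i\|^2/\|g\|^2$, and let $\ell=u-\ln\|g_i\|\ge0$. An index with $\ell>\frac12\ln N+t$ has probability less than $e^{-2t}/N$. Hence $\Pr(\ell>\frac12\ln N+t)\le e^{-2t}$, and

$$(\mathbb E\ell^4)^{1/4}\le\tfrac12\ln N+\Big(\int_0^\infty4t^3e^{-2t}dt\Big)^{1/4}\le\Lambda.$$

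The left-hand side of the claim equals $\|g\|\,(\mathbb E(\ell^2-2u\ell)^2)^{1/2}$. Minkowski's inequality finishes the proof. ∎

Theorem 1: Let Assumption 2 hold, and let $(\delta,h)$ be a margin. For any $\eta>0$ and $0<\epsilon\le\delta/(4+\ln N)$, system (6) is fixed-time stable and settles by

$$T_{\max}=\frac h\eta\Big(1+\frac\pi\epsilon\Big).$$

Proof: Outside $Z^*$, put $u=\ln\|f\|$ and $\rho=\eta(1+\epsilon^2u^2)$. By Lemma 3 and $2\epsilon|u|\le1+\epsilon^2u^2$,

$$\frac{\|\dot z-\rho f\|}{\rho\|f\|}\le\frac{\epsilon^2(\Lambda^2+2\Lambda|u|)}{1+\epsilon^2u^2}\le\epsilon^2\Lambda^2+\epsilon\Lambda\le\delta .$$

So (4) holds. By Lemma 2, every solution stays bounded until it reaches $Z^*$, which happens by $T_{\max}$.

A solution cannot leave $Z^*$. If $f(z(a))=0$ and $f(z(t))\ne0$ on $(a,b]$, then (5) with $t_0\downarrow a$ gives $f(z(b))=0$, a contradiction. Lyapunov stability of each $z^*\in Z^*$ follows from (5) and $\|f(z)\|\le L\|z-z^*\|$. ∎

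The second conversion uses no knowledge of $L$, $C$, $\lambda$, $N$, or $D$. Each player stores and transmits one more scalar $k_i\ge0$:

$$\begin{aligned}\dot z_i&=\big(1+k_i+\ln^2\|f_i(z)\|\big)f_i(z)\\ \dot k_i&=\min\{1,\|f_i(z)\|\}+\max_{j\in\mathcal N_i}(k_j-k_i)_+^2 .\end{aligned} \tag{7}$$

Theorem 2: Under Assumptions 1 and 2, system (7) settles by a time $T_{\max}$ that depends only on $L,C,\lambda,N$, and $D$. This holds for all $z(0)$ and all $k_i(0)\ge0$. The gains never exceed $\max_ik_i(0)+T_{\max}$. Each point of $Z^*$ is stable with respect to $z$, uniformly over bounded initial gains.

Proof: Let $\underline k=\min_ik_i$, $\bar k=\max_ik_i$, $u=\ln\|f\|$, and $\rho=1+\underline k+u^2$. Lemma 3 gives

$$\|\dot z-\rho f\|\le(\bar k-\underline k+\Lambda^2+2\Lambda\sqrt\rho)\|f\|.$$

Thus (4) holds with $\eta=\epsilon=1$ whenever

$$\bar k-\underline k\le S\quad\text{and}\quad\rho\ge\rho_S:=\max\Big\{\frac{2(S+\Lambda^2)}{\delta},\frac{16\Lambda^2}{\delta^2}\Big\}.$$

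The second condition is met if $|u|\ge\sqrt{\rho_S}$. On any time interval where $\bar k-\underline k\le S$, Lemma 2 therefore yields two facts.

(F1) $\|f\|$ is at most $\Gamma$ times the larger of its initial value and $e^{\sqrt{\rho_S}}$.

(F2) Once $\|f\|<r_S:=\Gamma^{-1}e^{-\sqrt{\rho_S}}$, it stays below $e^{-\sqrt{\rho_S}}$, and (4) persists until $Z^*$ is reached. As in Theorem 1, $Z^*$ cannot be left.

Each $k_i$ is nondecreasing. The coupling term vanishes at a maximizing index, so $\bar k$ grows at rate at most one, and it is constant while $z\in Z^*$. With (F1), this bounds $\dot z$ on bounded time intervals. Solutions thus exist for all time.

Let $j\in\mathcal N_i$ and fix $t_0$. For $t\ge t_0$, the gap $\gamma(t)=k_j(t_0)-k_i(t)$ obeys $\dot\gamma\le-\gamma^2$ while it is positive. Hence $k_i(t_0+1)\ge k_j(t_0)-1$. Following shortest paths gives

$$\underline k(t)\ge\bar k(t-D)-D\ge\bar k(t)-2D,\qquad t\ge D.$$

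Take $S=2D$ and $t_1=D+N(\rho_S+2D)/r_S$. As long as $\|f\|\ge r_S$, one has $\sum_i\dot k_i\ge r_S$. So either $\|f\|<r_S$ at some time in $[D,t_1]$, or $\underline k(t_1)\ge\rho_S$. In both cases (4) holds from $t_1$ until $Z^*$ is reached. Lemma 2 gives $T_{\max}=t_1+h(1+\pi)$, and the bound on the gains follows.

Finally, $\bar k-\underline k\le\bar k(0)+2D$ at all times. If $\|f(z(0))\|$ is small, (F2) with this value of $S$ makes (5) valid from $t_0=0$. This proves stability. ∎

The third conversion needs neither a global Lipschitz constant nor an exponential rate. Each player stores and transmits one scalar $v_i\ge0$ and computes

$$s_i=\|f_i(z)\|+(\|z_i\|-R)_+,\qquad w_i=\max\Big\{\chi(s_i),\,v_i,\,\max_{j\in\mathcal N_i}v_j\Big\}$$

where $\chi$ is an increasing homeomorphism of $[0,\infty)$. The dynamics are

$$\dot z_i=\rho\big(\chi^{-1}(w_i)\big)f_i(z),\qquad\dot v_i=\kappa(w_i)\Big(\frac{w_i}2-v_i\Big) \tag{8}$$

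with both right-hand sides set to zero when $w_i=0$.

Theorem 3: Let Assumptions 1 and 3 hold, and let $T>0$. There are a homeomorphism $\chi$ and continuous functions $\rho,\kappa:(0,\infty)\to(0,\infty)$, depending only on $T$, $N$, and the bounds in Assumption 3, with the following property. For every $f\in\mathcal F$, system (8) has a continuous right-hand side, is fixed-time stable, and reaches $(z^*,0)$ by time $T$ from every initial state.

Proof: It suffices to treat $T=5$, since $\rho$ and $\kappa$ can then be multiplied by $5/T$. Write $|z|_*=\|z-z^*\|$ and $s=\max_is_i$. All constants below are common to $\mathcal F$.

*Step 1: A robust central clock.* Choose radii $r_n$, $n\in\mathbb Z$, increasing from $0$ to $\infty$, with $r_1=1$ and $\beta(r_n,0)\le r_{n+1}/2$. By (c), we may also require that for $n\le0$ every trajectory of (1) starting in $|z|_*\le r_n$ has length at most $4^n$. Choose $\tau_n$ with $\beta(r_n,\tau_n)\le r_{n-1}/2$, and let

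$$A_n=\{z:r_{n-1}\le|z|_*\le r_{n+1}\}.$$

By (a), (b), and the argument for (2), $\|f\|$ has a positive lower bound on $A_n$. So $s\in[a_n,b_n]$ on $A_n$, with $a_n>0$. The definition of $s$ lets us take $b_n\to0$ as $n\to-\infty$ and $a_n\to\infty$ as $n\to\infty$.

Consider a curve that starts in $r_{n-1}<|z|_*\le r_n$ and satisfies $\|z'-f\|\le\delta_n\|f\|$ while in $A_n$. Let $L_n$ be a Lipschitz constant on $|z|_*\le r_{n+1}$. Until time $\tau_n$ or exit from $A_n$, its distance from the trajectory of (1) with the same initial point is at most $\varepsilon_n=\delta_nr_{n+1}e^{L_n\tau_n}$. Fix $\delta_n>0$ so that $\varepsilon_n<r_{n-1}/2$ and $L_n\varepsilon_n\tau_n\le4^n$.

Such a curve reaches $|z|_*=r_{n-1}$ before time $\tau_n$, without reaching $|z|_*=r_{n+1}$. Call this passage stage $n$. During it, $\int s\,d\tau\le I_n$. Here $I_n=b_n\tau_n$ for $n>0$. For $n\le0$ we can take $I_n=2\cdot4^n$, because then $s\le\|f\|$ on $A_n$.

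Since $2^{|n|}I_n\to0$ as $n\to-\infty$ and $a_n\to\infty$ as $n\to\infty$, there is a class-$\mathcal K$ function $\alpha$ with $\alpha(a_n)\ge2^{|n|}I_n$ for all $n$. Put $\rho(s)=\alpha(s)/s$. With $d\tau=\rho(s)dt$, stage $n$ takes real time at most $I_n/\alpha(a_n)\le2^{-|n|}$. Summing over the stages gives the following property.

(P) Suppose a curve avoids $z^*$ and satisfies $\|\dot z-\rho(s)f\|\le\delta_n\rho(s)\|f\|$ whenever $z\in A_n$, for every $n$. Then it lasts at most three time units. If it starts in $|z|_*\le r_n$, it stays in $|z|_*\le r_{n+1}$.

*Step 2: Choice of $\chi$.* Each compact subset of $(0,\infty)$ meets finitely many intervals $[a_n,b_n]$. Hence there is a grid $\zeta_l$, $l\in\mathbb Z$, increasing from $0$ to $\infty$, such that

$$|\rho(s')/\rho(s)-1|\le\delta_n\quad\text{if }s,s'\in[\zeta_{l-1},\zeta_{l+1}]\text{ and }s\in[a_n,b_n].$$

Let $\chi(0)=0$, and let $\chi$ be positive and affine between grid points. Choose its values so that $\chi(\zeta_{l-1})\le4^{-N}\chi(\zeta_l)$ for all $l$, and $\chi(\zeta_l)\le\zeta_l-\zeta_{l-1}$ for $l\le0$. Then $\chi$ is a homeomorphism of $[0,\infty)$ and is Lipschitz on bounded intervals.

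Put $p_i=\chi(s_i)$ and $p=\max_ip_i=\chi(s)$. Suppose that $p>0$ and

$$4^{-N}p\le w_i\le p\quad\text{for all }i. \tag{9}$$

If $s\in[\zeta_l,\zeta_{l+1}]$, then every $\chi^{-1}(w_i)$ lies in $[\zeta_{l-1},\zeta_{l+1}]$. So (9) implies the inequality required in (P).

*Step 3: Choice of $\kappa$.* Let $\bar v=\max_iv_i$ and $M=\max\{p,\bar v\}$. This function of the state is continuous and proper, and it vanishes only at $(z^*,0)$. Since $\|f_i\|\le\chi^{-1}(w_i)$,

$$\|\dot z_i\|\le\alpha(\chi^{-1}(w_i))\le\alpha(\chi^{-1}(M)). \tag{10}$$

Also, $\|z_i\|\le R+\chi^{-1}(M)$. The local Lipschitz bounds on $f$ and $\chi$ now give a class-$\mathcal K$ function $B$, independent of $\kappa$, with $|\dot p_i|\le B(M)$ almost everywhere. Enlarge it so that $B(M)\ge\sqrt M+M^2$, and define

$$\kappa(w)=4B(4^Nw)/w.$$

Then $|\dot v_i|\le2B(4^Nw_i)$. With (10), this proves continuity of (8). Note that $\dot v_i\ge0$ at $v_i=0$, so solutions exist in the stated state space.

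*Step 4: The initial transient.* While $\bar v>p$, a maximizing index has $w_i=v_i=M$, so $\dot{\bar v}\le-2B(\bar v)$ almost everywhere. Hence $M$ and $\bar v-p$ both decrease. This phase lasts at most $\int_0^\infty dM/(2B(M))\le3/2$ and cannot recur. Afterward $\bar v\le p=M$, which gives the upper bound in (9).

*Step 5: Synchronization.* Take any time $t_0$ after this phase with $P=p(t_0)>0$. Choose $j$ with $p_j(t_0)=P$, and put $\Delta(P)=P/(2B(2P))\le1/4$. On the window $[t_0,t_0+\Delta(P)]$, the bound on $|\dot p_i|$ gives $P/2\le p_j\le p\le3P/2$.

Let $c_d=4^{-d}P/2$ for $0\le d\le N-1$. Suppose that $w_i\ge c_d$ from some time to the end of the window. Whenever $v_i\le c_d/4$ during that period,

$$\dot v_i\ge\kappa(w_i)w_i/4=B(4^Nw_i)\ge B(2P).$$

After a further time $c_d/(4B(2P))$, therefore, $v_i\ge c_{d+1}$ for the rest of the window. The same bound then holds for $w$ at every out-neighbor of $i$.

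Start from $w_j\ge c_0$ and follow shortest paths. The total delay is at most $P/(6B(2P))<\Delta(P)$. At the end of the window, every player has $w_i\ge c_{N-1}\ge4^{-N}p$. Thus (9) holds at $t_0+\Delta(p(t_0))$.

The map $t\mapsto t+\Delta(p(t))$ is continuous and exceeds $t$. By the intermediate value theorem, (9) holds at all times after the first window, as long as $p>0$. Property (P) now applies. The solution stays bounded and reaches $z=z^*$, and hence $\bar v=0$, by time $3/2+1/4+3<5$.

Until the end of the first window, $M\le\frac32M(0)$. After it, (P) bounds $|z|_*$, and $\bar v\le p$. So solutions starting near $(z^*,0)$ stay near it until they reach it. Applying this from times just after a supposed departure shows that no solution leaves $(z^*,0)$. This proves stability. ∎

Corollary 1: Let Assumption 1 hold, and let $f$ be locally Lipschitz with a globally asymptotically stable equilibrium $z^*$. Suppose some $\rho_0(z)>0$, defined for $z\ne z^*$, makes $\dot z=\rho_0(z)f(z)$ continuous at every point and fixed-time stable. Then (c) holds, and (8) achieves fixed-time stability with any assigned settling time.

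Proof: The rescaled system has the same orbits as (1). By stability, an orbit starting near $z^*$ stays where the speed $\|\rho_0f\|$ is small. It is traversed in bounded time, so its length is small. Apply Theorem 3 to $\mathcal F=\{f\}$. ∎

The next result explains the extra scalar in (7) and (8).

Theorem 4: There is a family $\mathcal F$ with $N=n_1=n_2=2$ that satisfies Assumption 3, whose members each satisfy Assumption 2, and that has the following property. For any continuous $\rho_1,\rho_2:(0,\infty)\to(0,\infty)$, there is $f\in\mathcal F$ for which

$$\dot z_i=\rho_i(\|f_i(z)\|)f_i(z),\qquad i=1,2 \tag{11}$$

has a solution that never reaches the equilibrium. Here $\dot z_i=0$ when $f_i=0$.

Proof: Identify $\mathbb R^2$ with $\mathbb C$, and let $\mathrm i$ be the imaginary unit. Take a real orthonormal basis $(e_1,e_2)$ of $\mathbb C^2$, an angle $\theta\in(0,\pi/2]$ with $\sigma=\sin\theta$, and $0<r\le\sigma^2$. In this basis, define

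$$A=\mathrm i\cos\theta\,I+\sigma\begin{bmatrix}0&\mathrm i\\ \mathrm i&-2\end{bmatrix},\qquad f(z)=Az-\Big(1-\frac r{\|z\|}\Big)_+z$$

with $f(0)=0$. Let $\mathcal F$ consist of these fields and $f(z)=-z$. All of them are 5-Lipschitz.

The Hermitian part of $A$ is negative semidefinite, and $\|e^{At}\|\le(1+2\sigma t)e^{-\sigma t}\le2e^{-\sigma t/2}$. A solution of (1) equals $e^{At}z(0)$ times a scalar in $(0,1]$. By Remark 1, Assumption 2 holds.

Moreover, $\frac d{dt}\|z\|\le-(\|z\|-r)_+$, so $\|z(t)\|\le2e^{-\sigma t/4}(\sigma^2+e^{-t/2}\|z(0)\|)$. For an absolute constant $C_1$, all members therefore satisfy

$$\|z(t)\|\le\min\{\|z(0)\|,\ C_1(1+\|z(0)\|)t^{-2}\}.$$

This gives (b), and integration gives (c).

Now fix $\rho_1,\rho_2$. For $0<a\le b\le2a$, put $g=(a,b)$ and $d=(\rho_1(a)a,\rho_2(b)b)$. The angle $\theta$ between them satisfies

$$\sigma=\sin\theta\ge\frac25\,\frac{|\rho_1(a)-\rho_2(b)|}{\max\{\rho_1(a),\rho_2(b)\}}.$$

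Case 1: $\sigma^2<\|g\|$ for all such pairs. Then $\rho_1(a)/\rho_2(b)=1+O(\sqrt a)$ as $a\to0$. The pairs $(a,a)$ and $(a',a)$ give $\rho_1(a')/\rho_1(a)=1+O(\sqrt a)$ for $a'\in[a/2,a]$. Multiplying over dyadic scales shows that $\rho_1$ is bounded near zero. For $f(z)=-z$, a nonzero $z_1$ then never reaches zero.

Case 2: $\|g\|\le\sigma^2$ for some pair. Take $r=\|g\|$ and $e_1=d/\|d\|$, and choose $e_2$ so that $g/r=\cos\theta\,e_1+\sigma e_2$. Then $A(re_1)=\mathrm ig$. With $\omega=\|d\|/r$, the curve $z(t)=-\mathrm ire^{\mathrm i\omega t}e_1$ has $f(z(t))=e^{\mathrm i\omega t}g$ and $\dot z=e^{\mathrm i\omega t}d$. It is a nonconstant periodic solution of (11). ∎

We now turn to games. Player $i$ has an action $x_i\in\mathbb R$ and a cost $J_i(x)$. Let $G_i=\partial J_i/\partial x_i$, and suppose that $G=\operatorname{col}(G_i)$ is $m$-strongly monotone and $\bar H$-Lipschitz. With exact estimates, the action law of [6] has the form

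$$\dot x_i=-\phi_i(G_i(x)). \tag{12}$$

Multiplying all $\phi_i$ by a constant only rescales time, so a normalization is needed. Call (12) *$U$-bounded* if each $\phi_i$ is continuous, $s\phi_i(s)\ge0$ for all $s$, and $|\phi_i|\le U$ on $[-1,1]$. Growth outside $[-1,1]$ is unrestricted.

Theorem 5: Consider $N$-player games with $C^2$ costs, $m=1/2$, and $\bar H=3/2$. Some $U$-bounded law (12) settles by time $O(U^{-1}\ln N)$ in all these games. There is one such game in which every $U$-bounded law needs time at least $(8U)^{-1}\ln N$ from $x(0)=0$.

Proof: Let $f=-G$. Along a curve as in Lemma 1, $\frac d{d\tau}\|G\|\le-(m-\delta\bar H)\|G\|$. So $(\delta,h)=(1/6,4)$ is a margin. With $\eta=U/2$ and $\epsilon=1/(24+6\ln N)$, law (6) is $U$-bounded, and Theorem 1 gives the upper bound.

For the lower bound, let $K=\lfloor\log_{36}(N/2)\rfloor$. Place $N_l=36^{K-l}$ players in layer $l$ for $l=1,\dots,K$, and the remaining $N_0\ge36^K$ players in layer $0$. Let $\bar x_l$ be the mean action in layer $l$. Take a smooth $\vartheta$ with $0\le\vartheta'\le3$ that equals zero on $(-\infty,1/2]$ and one on $[1,\infty)$. Set

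$$J_i=\tfrac12(x_i-1)^2\ \text{ in layer }0,\qquad J_i=\tfrac12\big(x_i-\vartheta(\bar x_{l-1})\big)^2\ \text{ in layer }l\ge1.$$

The Jacobian of $G$ is $I-W$, where $W$ is block subdiagonal with blocks of norm at most $3\sqrt{N_l/N_{l-1}}\le1/2$. The game thus belongs to the class, and its NE is $\mathbf 1_N$.

By the sign condition, solutions from $x(0)=0$ remain in $[0,1]^N$. Hence $|G_i|\le1$ and $|\dot x_i|\le U$. Layer $l$ stays at zero as long as $\bar x_{l-1}\le1/2$, because then $x_i\dot x_i\le0$. By induction, it is still at zero at time $l/(2U)$. The NE is therefore not reached before $(K+2)/(2U)\ge(8U)^{-1}\ln N$. ∎

**Example:** Let Assumption 1 hold, with edge weights $a_{ij}>0$ for $j\in\mathcal N_i$ and $a_{ij}=0$ otherwise. Let $G$ be $m$-strongly monotone and $\bar H$-Lipschitz on $\mathbb R^N$. Restrict $x_i$ to a nonempty closed interval $X_i$ with projection $\Pi_i$. Player $i$ holds an estimate $y_i$ of $x$. A projected version of the algorithm of [1] is

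$$\begin{aligned}\dot x_i&=\mu\big(\Pi_i(x_i-\gamma G_i(y_i))-x_i\big)\\ \dot y_{ij}&=-\sum_{l=1}^Na_{il}(y_{ij}-y_{lj})-a_{ij}(y_{ij}-x_j)\end{aligned} \tag{13}$$

with $\gamma=m/\bar H^2$. The map $x\mapsto\Pi(x-\gamma G(x))$ is a contraction with factor $q=\sqrt{1-m^2/\bar H^2}$, and its fixed point is the NE $x^*$.

The error $\boldsymbol e=y-\mathbf 1_N\otimes x$ obeys $\dot{\boldsymbol e}=-Q\boldsymbol e-\mathbf 1_N\otimes\dot x$. Up to a permutation, $Q$ is block diagonal with irreducibly diagonally dominant blocks and a positive diagonal. So $-Q$ is Hurwitz, and $|\boldsymbol e|_Q=\int_0^\infty\|\exp(-Qt)\boldsymbol e\|dt$ is a norm bounded by some $b\|\boldsymbol e\|$.

Put $\nu=(1-q)/(4b\sqrt N)$ and $V=\|x-x^*\|+\nu|\boldsymbol e|_Q$. Almost everywhere,

$$\tfrac d{dt}\|x-x^*\|\le\mu\big(\|\boldsymbol e\|-(1-q)\|x-x^*\|\big),\qquad\tfrac d{dt}|\boldsymbol e|_Q\le-\|\boldsymbol e\|+b\sqrt N\mu\big(2\|x-x^*\|+\|\boldsymbol e\|\big).$$

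For $0<\mu\le\nu/2$, it follows that $\dot V\le-\frac{\mu(1-q)}2\|x-x^*\|-\frac{3\nu}8\|\boldsymbol e\|$. By Remark 1, (13) satisfies Assumption 2.

Applying (6) or (7) with $z_i=(x_i,y_i)$ now drives all actions and estimates to the exact NE in a fixed time. Feasible actions remain feasible, since outside $X_i$ the velocity of $x_i$ points toward $X_i$. Taking $X_i=\mathbb R$ and an undirected graph covers the problem of [6], with continuous dynamics.

**Conclusion:** On strongly connected digraphs, local clocks give fixed-time convergence to every algorithm that satisfies Assumption 2 or 3. For such algorithms, an asymptotic analysis replaces a separate fixed-time design. The assumptions concern all initial states, so algorithms that rely on an initialized conserved sum must first be put in an initialization-free form. Discontinuous algorithms and trajectories of infinite length are not covered.
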